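# Maximum-Norm Estimates for Denoising Based on High-Order Difference Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Anisotropic total variation denoising is a contraction in the maximum norm, but models based on higher differences have no comparison principle. We study what takes its place on uniform grids. In one dimension, every least squares denoiser that penalizes the individual differences of one order $r$ by convex functions is shown to be Lipschitz in the maximum norm, with a constant depending only on $r$. The proof rests on a discrete form of de Boor's conjecture, which we derive from Shadrin's theorem. In two dimensions, every $\ell_1$ model containing the horizontal and vertical differences of some order $r\ge2$ has a Lipschitz constant of exact order $N$ on $N\times N$ images. Nevertheless, the pure $\ell_1$ model of order $r\ge d$ in dimension $d\in\{1,2\}$, known as trend filtering, obeys a local maximum principle relative to polynomials. For this model with Gaussian noise, we obtain an error bound at every point, for every signal and every parameter. With a suitable parameter it gives the minimax rate in the maximum norm over Hölder classes of smoothness at most $r$.

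**Key words and phrases:** denoising, difference schemes, trend filtering, discrete splines, maximum norm.

**AMS Mathematics Subject Classification:** 94A08, 41A15, 62G08, 65K10.

## §1. Introduction

Let $J_N:=\{1,\dots,N\}$. A real function on $J_N^d$ will be called a **signal** if $d=1$ and an **image** if $d=2$. The norms $\|\cdot\|_p$ and the inner product $\langle\cdot,\cdot\rangle$ refer to counting measure. Fix an integer $r\ge1$ and let $N>r$. Throughout, $C$ and $c$ are positive constants that depend only on $r$ and may change from line to line.

Write $\nabla u(j):=u(j)-u(j-1)$. For a signal $u$, let
$$Du(j):=\nabla^ru(j+r),\qquad 1\le j\le N-r.$$
If $\zeta\in\mathbb R^{N-r}$ is extended by zero, then $D^T\zeta=(-1)^r\nabla^r\zeta$. For an image $u$, we let $Du$ be the list of these differences along all rows and columns. The kernel of $D$ is the space $\Pi$ of polynomials of degree less than $r$ in each variable. For data $f$ and a weight $\lambda>0$, the **pure model** of order $r$ is
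$$Tf:=\arg\min_u\Big\{\lambda\|Du\|_1+\frac12\|u-f\|_2^2\Big\}.\tag{1.1}$$
For $r=1$ this is the anisotropic form of the total variation model of Rudin, Osher, and Fatemi [14]. For $r\ge2$ it is called higher-order total variation denoising or trend filtering (see [17], [19], and [15]).

Jia, Zhao, and Zhao [10] considered the case $r=2$ together with the combined model
$$\min_u\Big\{\frac1\mu(\|\nabla_xu\|_1+\|\nabla_yu\|_1)+\frac1\nu(\|\Delta_xu\|_1+\|\Delta_yu\|_1)+\frac12\|u-f\|_2^2\Big\}.\tag{1.2}$$
Here $\Delta_x$ and $\Delta_y$ are second differences, replaced by first differences at the boundary. They gave a convergent relaxation scheme and observed that (1.2) restores smooth regions better than total variation does.

The quality measure in [10] is based on the mean squared error, and so are the risk bounds in [19], [9], and [15]. An average does not tell us whether a particular smooth region is restored well. Nor does it tell us how far an edge, or an error in the data, affects the result.

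For $r=1$ such questions can be handled because $T$ preserves order and is a contraction in every $\ell_p$. Pointwise formulas and error bounds are given by Chatterjee [3], Chatterjee and Ghoshal [4], and Zhang [21]. For $r\ge2$ the map $T$ does not preserve order, and the pointwise bounds of higher degree in [3] concern a different estimator. We know of no corresponding estimates for (1.1) itself.

Our first result comes from spline theory. In [2] de Boor conjectured that the $L_2$ projector onto splines of a given order is bounded in $L_\infty$ independently of the knots. Shadrin [16] proved this, and Passenbrunner and Shadrin [13] deduced a bound by the maximal function. The work closest to ours is that of Lebair and Shen [12]. They used Shadrin's theorem to prove a uniform Lipschitz property for B-spline estimators with a nonnegative derivative, when there are many samples between consecutive knots. Keryan and Passenbrunner [11] extended Shadrin's theorem to small perturbations of spline spaces.

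The one-dimensional solutions of (1.1) are discrete splines (see [17] and [20]) whose knots may be adjacent grid points, so the perturbation is not small. We show that the projectors are bounded nonetheless. Put
$$W_m(i):=\{j\in J_N^d:\ |j-i|_\infty\le m\}.$$
For $d=1$ we shall deduce that any two signals $f$ and $g$ satisfy
$$\|Tf-Tg\|_\infty\le C\|f-g\|_\infty,\qquad |Tf(i)-Tg(i)|\le C\Big(\max_{W_m(i)}|f-g|+\frac{\lambda}{m^r}\Big).\tag{1.3}$$
For $d=2$ and $r\ge2$ the first inequality fails by the largest possible factor. The second remains true for $m\le N$ when $g$ is a polynomial in $\Pi$.

The paper is arranged as follows. In §2 we bound the projectors onto discrete splines. In §3 we prove (1.3) for signals, allowing more general convex penalties that depend on the location. In §4 we turn to images. In §5 we derive pointwise error bounds for (1.1) with Gaussian noise, for $d\in\{1,2\}$ and $r\ge d$. In §6 we list some questions left open.

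We shall often use the following consequences of Lagrange interpolation. If $\pi$ is a univariate polynomial of degree less than $r$, then on a block of $b$ consecutive integers
$$\max|\pi|\le Cb^{-1}\sum|\pi|,\qquad \max|\nabla^k\pi|\le Cb^{-k}\max|\pi|.\tag{1.4}$$
Differences on a block are always those whose stencils lie in the block. If $b\ge r$, the first bound also holds for $|\pi|$ at all points within distance $4b$ of the block.

## §2. Orthogonal Projections onto Discrete Splines

In this section and the next, $d=1$. For $K\subseteq J_{N-r}$, the space of **discrete splines** with knot set $K$ is
$$S_K:=\{u\in\mathbb R^N:\ Du(j)=0\ \text{ for } j\notin K\}.$$
Let $P_K$ be the orthogonal projector onto $S_K$. For a signal $h$, let $Mh(i)$ be the largest average of $|h|$ over an interval of $J_N$ containing $i$.

We recall three published results. Given knots $t_1<\dots<t_{n+r}$, let $\varphi_k$ be the B-spline of order $r$ with knots $t_k,\dots,t_{k+r}$, in the partition of unity normalization. Put $\ell_k:=t_{k+r}-t_k$.

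**(F1)** (de Boor [2]; see also [7, Chap. 5].) For $1\le p\le\infty$,
$$c\|(\ell_k^{1/p}x_k)_k\|_p\le\Big\|\sum_kx_k\varphi_k\Big\|_{L_p}\le C\|(\ell_k^{1/p}x_k)_k\|_p.$$

**(F2)** (Shadrin [16].) On any compact interval, the $L_2$ projector onto the splines of order $r$ with any given simple interior knots has $L_\infty$ norm at most $C$.

**(F3)** (Demko [6].) Suppose that $A_{kl}=0$ for $|k-l|\ge r$, and that $A$ and $A^{-1}$ have norm at most $\kappa$ on some $\ell_p$. Then $|(A^{-1})_{kl}|\le C'q^{|k-l|}$, where $C'$ and $q\in(0,1)$ depend only on $r$ and $\kappa$.

**Theorem 1.** *For every $N>r$, every $K\subseteq J_{N-r}$, and every signal $h$,*
$$|P_Kh(i)|\le C\,Mh(i)\quad(i\in J_N),\qquad \|P_Kh\|_p\le C\|h\|_p\quad(1\le p\le\infty).$$

*Proof.* For $r=1$, $P_K$ averages over intervals. Assume therefore that $r\ge2$.

*Step 1: a local basis.* Let $B_j$ be the B-spline with knots $j,\dots,j+r$. For a finitely supported sequence $u$, the $r$th distributional derivative of $\sum_ju(j)B_j$ is the measure with mass $\nabla^ru(j)$ at $j$. Let $n:=|K|+r$, and let $t_1<\dots<t_{n+r}$ enumerate
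$$\{1,\dots,r\}\cup(K+r)\cup\{N+1,\dots,N+r\}.$$
Each $\varphi_k$ has simple integer knots. Hence $\varphi_k=\sum_j\alpha_k(j)B_j$, where $\alpha_k$ is supported in
$$I_k:=\{t_k,\dots,t_{k+r}-r\}\subseteq J_N.$$
The $\alpha_k$ belong to $S_K$ and are linearly independent, so they form a basis of $S_K$. Each point lies in at most $r$ of the sets $I_k$.

By (F1) for the $B_j$, we have $\|\alpha_k\|_\infty\le C$. The derivative $\varphi_k'$ is a difference of two nonnegative splines with integral one. Its coefficients in the integer B-splines of order $r-1$ are $\nabla\alpha_k$. Thus (F1) also gives $\sum_{j\in\mathbb Z}|\nabla\alpha_k(j)|\le C$.

Define the Gram matrices
$$G_{kl}:=\langle\alpha_k,\alpha_l\rangle,\qquad \tilde G_{kl}:=\int\varphi_k\varphi_l,$$
and let $\Lambda:=\operatorname{diag}(\ell_k)$. Both Gram matrices vanish for $|k-l|\ge r$, and
$$|G_{kl}|\le C\min(\ell_k,\ell_l).\tag{2.1}$$
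The numbers $\gamma_a:=\int B_0B_a$ are nonnegative, have sum one, and vanish for $|a|\ge r$. Consequently,
$$|\tilde G_{kl}-G_{kl}|=\Big|\sum_j\alpha_l(j)\sum_a\gamma_a\big(\alpha_k(j+a)-\alpha_k(j)\big)\Big|\le C.\tag{2.2}$$

*Step 2: the continuous Gram matrix.* We claim that
$$\|\tilde G^{-1}\Lambda y\|_\infty\le C\|y\|_\infty,\qquad y\in\mathbb R^n.\tag{2.3}$$
By (F1) with $p=1$ and the Hahn–Banach theorem, there is a function $F$ supported in $[t_1,t_{n+r}]$ such that $\int F\varphi_k=\ell_ky_k$ and $\|F\|_{L_\infty}\le C\|y\|_\infty$.

For $L\ge1$, project $F$ onto the splines on $[t_1-L,t_{n+r}+L]$ with interior knots $t_1,\dots,t_{n+r}$. By (F2), the projections are bounded by $C\|y\|_\infty$ on their intervals. They are restrictions of members of one finite-dimensional space of splines on $\mathbb R$, so a subsequence converges as $L\to\infty$. The limit lies in $L_2(\mathbb R)$ by Fatou's lemma, and hence its two outer polynomial pieces vanish. It is therefore of the form $\sum_kx_k\varphi_k$, and $\tilde Gx=\Lambda y$. Now (F1) gives (2.3).

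*Step 3: the discrete Gram matrix.* Applying (F1) with $p=2$ to both families of B-splines, we see that the eigenvalues of $\Lambda^{-1/2}G\Lambda^{-1/2}$ lie in $[c,C]$. By (F3),
$$|(G^{-1})_{kl}|\le Cq^{|k-l|}(\ell_k\ell_l)^{-1/2}.$$
Since $\ell_k\ge1$, the matrix $G^{-1}$ has $\ell_\infty$ norm at most $C$. In view of (2.2) and (2.3), the identity
$$G^{-1}\Lambda=\big(I+G^{-1}(\tilde G-G)\big)\tilde G^{-1}\Lambda$$
shows that $A:=\Lambda^{-1}G$ has an inverse of $\ell_\infty$ norm at most $C$. No smallness of $\tilde G-G$ is needed here. By (2.1), $A$ itself has $\ell_\infty$ norm at most $C$. A second use of (F3), with a new $q$, and the symmetry of $G$ yield
$$|(A^{-1})_{kl}|\le Cq^{|k-l|},\qquad |(G^{-1})_{kl}|\le\frac{Cq^{|k-l|}}{\max(\ell_k,\ell_l)}.\tag{2.4}$$

*Step 4: the maximal function.* We prove the discrete counterpart of an estimate in [13]:
$$|(G^{-1})_{kl}|\le Cq^{l-k}/\ell_j,\qquad k\le j\le l.\tag{2.5}$$
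The case $j=l$ is contained in (2.4). Suppose $j<l$. Let $x$ be the $l$th column of $G^{-1}$, and obtain $x'$ from it by setting $x_b'=0$ for $b>j$. Since $(Ax)_a=0$ for $a\le j$,
$$(Ax')_a=-\sum_{b>j}A_{ab}x_b\quad(a\le j),\qquad (Ax')_a=\sum_{b\le j}A_{ab}x_b\quad(a>j).$$
In every nonzero term, $|a-b|<r$ and $j$ lies between $a$ and $b$. Hence $\ell_j\le\ell_a+\ell_b$. By (2.1) and (2.4),
$$|A_{ab}x_b|\le\frac{C\min(\ell_a,\ell_b)}{\ell_a\ell_b}\,q^{|l-b|}\le\frac{Cq^{l-j}}{\ell_j}.$$
The vector $Ax'$ is supported where $|a-j|<r$. Applying $A^{-1}$ and using (2.4), we obtain (2.5).

Let $I_{kl}$ be the smallest interval containing $I_k\cup I_l$. Its cardinality is at most $1+|k-l|$ times the largest $\ell_j$ with $j$ between $k$ and $l$. Since
$$P_Kh=\sum_{k,l}(G^{-1})_{kl}\langle h,\alpha_l\rangle\alpha_k,$$
it follows from (2.5) that
$$|P_Kh(i)|\le C\sum_{k:\,i\in I_k}\sum_l\frac{(1+|k-l|)\,q^{|k-l|}}{|I_{kl}|}\sum_{I_{kl}}|h|\le C\,Mh(i).$$
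This gives the norm bound for $p=\infty$. The case $p=1$ follows by symmetry of $P_K$, and the others by interpolation. □

## §3. Stability of Denoising in One Dimension

The next lemma passes from projections to nonlinear problems. It is a variant of the convex hull property of weighted least squares solutions (see Ben-Tal and Teboulle [1]).

**Lemma 1.** *Let $a_1,\dots,a_n$ be vectors in a Euclidean space. Suppose that $h=w+\sum_j\zeta_ja_j$ and that $\zeta_j\langle a_j,w\rangle\ge0$ for every $j$. Then $w$ is a convex combination of the orthogonal projections of $h$ onto the subspaces $\{a_j:j\in Z\}^\perp$, $Z\subseteq J_n$.*

*Proof.* Let $Z:=\{j:\langle a_j,w\rangle=0\}$ and $V:=\{a_j:j\in Z\}^\perp$. For $j\notin Z$, put $\tau_j:=\zeta_j/\langle a_j,w\rangle\ge0$. Then $w$ minimizes
$$\|v-h\|_2^2+\sum_{j\notin Z}\tau_j\langle a_j,v\rangle^2,\qquad v\in V.$$
Fix $j\notin Z$ and delete its term. Let $w_0$ be the new minimizer, $H$ the positive definite operator of the new quadratic form on $V$, and $a$ the projection of $a_j$ onto $V$. The normal equations give
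$$w=w_0-\frac{\tau_j\langle a,w_0\rangle}{1+\tau_j\langle a,H^{-1}a\rangle}H^{-1}a.$$
Thus $w$ lies on the segment joining $w_0$ to the minimizer of the new functional over $V\cap a_j^\perp$. Both endpoints solve problems of the same kind with one penalty term fewer. Induction completes the proof. □

Let $\psi_1,\dots,\psi_{N-r}:\mathbb R\to(-\infty,\infty]$ be convex, lower semicontinuous, and not identically infinite. Define
$$T_\psi f:=\arg\min_u\Big\{\sum_j\psi_j(Du(j))+\frac12\|u-f\|_2^2\Big\}.$$
This includes (1.1) with a location-dependent weight, quadratic smoothing with arbitrary nonnegative weights, and least squares under the constraint $Du\ge0$.

**Theorem 2.** *For all $N>r$, all such $\psi_j$, and all signals $f$ and $g$,*
$$|T_\psi f-T_\psi g|\le C\,M(f-g),\qquad \|T_\psi f-T_\psi g\|_p\le C\|f-g\|_p\quad(1\le p\le\infty).$$

*Proof.* Since $D$ is surjective, optimality gives $f-T_\psi f=D^Tz_f$ with $z_f(j)\in\partial\psi_j(DT_\psi f(j))$, and likewise for $g$. Put $h:=f-g$, $w:=T_\psi f-T_\psi g$, and $\zeta:=z_f-z_g$. By monotonicity of subdifferentials,
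$$h=w+D^T\zeta,\qquad \zeta(j)\,Dw(j)\ge0\quad\text{for all } j.\tag{3.1}$$
By Lemma 1, $w$ is a convex combination of the signals $P_Kh$. Now apply Theorem 1. □

The model (1.2) mixes two orders and needs a separate argument. We use diagonal dominance, as Ciesielski [5] did for linear splines.

**Theorem 3.** *For all $\mu,\nu>0$, the solution map of the one-dimensional version of (1.2) is $3$-Lipschitz in every $\ell_p$.*

*Proof.* As above, Lemma 1 reduces the claim to an $\ell_\infty$ bound for the projector onto a space on which some first and second differences vanish. Such a space consists of the piecewise linear signals with given nodes that are constant on certain prescribed segments. Call a maximal union of these segments, or a node belonging to none of them, a plateau.

Let $\alpha_k$ equal one on the $k$th plateau, vanish on the others, and be linear in between. These signals form a nonnegative basis with sum one. Let $G$ be their Gram matrix. A sloping segment of length $b$ contributes $(b^2-1)/(6b)$ to the off-diagonal entry. If its endpoints are counted with weight $1/2$, it contributes $(2b^2+1)/(6b)$ to each of the two diagonal entries. Hence $G_{kk}\ge2\sum_{l\ne k}G_{kl}$, and
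$$G_{kk}-\sum_{l\ne k}G_{kl}\ge\frac13\sum_lG_{kl}=\frac13\|\alpha_k\|_1.$$
The normal equation for a coefficient of largest modulus shows that all coefficients of the projection of $h$ are at most $3\|h\|_\infty$ in modulus. □

To localize Theorem 2 we need discrete versions of two standard tools: an interpolation inequality, and the iteration lemma used in the hole-filling method (see [8]).

**Lemma 2.** *Let $u$ be a sequence on a finite interval $I$ of integers. For $0\le k\le r$ and $0<b\le|I|$,*
$$\|\nabla^ku\|_1\le C\big(b^{r-k}\|\nabla^ru\|_1+b^{-k}\|u\|_1\big).\tag{3.2}$$
*If $1\le\delta\le|I|$ and $|\nabla^k\eta|\le C\delta^{-k}$ for $1\le k\le r$, then for $0<\gamma\le1$,*
$$\|\nabla^r(\eta u)-\eta\nabla^ru\|_1\le C\big(\gamma\|\nabla^ru\|_1+(\gamma\delta)^{-r}\|u\|_1\big).\tag{3.3}$$

*Proof.* Inequality (3.2) is trivial if $k=r$ or $b\le2r$. Otherwise, cover $I$ with bounded overlap by subintervals of length $\lceil b\rceil$, so that every stencil lies in one of them. On such a block write $u=\pi+v$, where $\pi\in\Pi$ interpolates the first $r$ values. Let $S$ be the sum of $|\nabla^ru|$ on the block. Repeated summation gives $|\nabla^kv|\le Cb^{r-1-k}S$ for $k<r$. By (1.4),
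$$|\nabla^k\pi|\le Cb^{-k}\Big(b^{-1}\sum|u|+b^{r-1}S\Big).$$
Summing over points and blocks proves (3.2). For (3.3), use (3.2) with $b=\gamma\delta$ in the Leibniz formula
$$\nabla^r(\eta u)(j)=\sum_{k=0}^r\binom rk\nabla^k\eta(j)\,\nabla^{r-k}u(j-k).\qquad\square$$

**Lemma 3.** *Let $0<\beta<1$, $m\ge1$, and $a,A,B\ge0$. Let $F$ be nonnegative and nondecreasing on $\{0,\dots,m\}$, with $F(m)\le A+Bm$. Suppose that*
$$F(\rho)\le\beta F(\rho+\delta)+A+B\delta^{-a}$$
*for all integers $\rho\ge0$ and $\delta\ge4r$ with $\rho+\delta\le m$. Then $F(\lfloor m/2\rfloor)\le C'(A+Bm^{-a})$, where $C'$ depends only on $\beta$, $a$, and $r$.*

*Proof.* Choose $\kappa\in(0,1)$ with $\beta<\kappa^{a+1}$. Put $\delta_k:=\lfloor(1-\kappa)\kappa^km/2\rfloor$, and let $n$ be the first index with $\delta_n<4r$. Then $\sum_k\delta_k\le m/2$ and $\beta^n\le C'm^{-a-1}$. Iterating the hypothesis gives
$$F(\lfloor m/2\rfloor)\le\beta^n(A+Bm)+\sum_{k<n}\beta^k\big(A+C'Bm^{-a}\kappa^{-ak}\big),$$
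and both geometric series converge. □

Let $M_mh(i)$ be the largest average of $|h|$ over an interval that contains $i$ and lies in $W_m(i)$.

**Theorem 4.** *Suppose that every $\psi_j$ is finite and $\lambda$-Lipschitz. Then for all signals $f$ and $g$, all $i\in J_N$, and all integers $m\ge1$,*
$$|T_\psi f(i)-T_\psi g(i)|\le C\big(M_m(f-g)(i)+\lambda m^{-r}\big).$$

*Proof.* We use the notation of (3.1) and extend $h$, $w$, and $\zeta$ by zero. Then $|\zeta|\le2\lambda$ and $h-w=(-1)^r\nabla^r\zeta$ on $\mathbb Z$. In particular, $|w|\le|h|+C\lambda$, so we may assume $m\ge16r$. Put
$$W_\rho:=W_\rho(i),\qquad F(\rho):=\sum_{W_\rho}|w|,\qquad H:=\sum_{W_m}|h|.$$

Let $\delta\ge4r$ and $\rho+\delta\le m$. Choose $\eta:\mathbb Z\to[0,1]$ with $|\nabla^k\eta|\le C\delta^{-k}$ for $k\le r$, equal to one for $|j-i|\le\rho+r$ and to zero for $|j-i|\ge\rho+\delta-r$. Whenever $\eta\zeta(j)\ne0$, the stencil of $Dw(j)$ lies in $W_{\rho+\delta}$. Hence (3.1) holds on the interval $W_{\rho+\delta}$ with the same $w$, with $\eta\zeta$ in place of $\zeta$, and with
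$$\tilde h:=w+(-1)^r\nabla^r(\eta\zeta)$$
in place of $h$.

We have $\tilde h=h$ on $W_\rho$. The set $\rho<|j-i|\le\rho+\delta$ consists of two intervals. Extend each by $r$ points to the left and apply (3.3) to $\zeta$ with $\gamma=1$. This gives
$$\sum_{W_{\rho+\delta}}|\tilde h|\le C\big(H+F(\rho+\delta)-F(\rho)+\lambda\delta^{1-r}\big).\tag{3.4}$$
By Lemma 1 and Theorem 1 with $p=1$, $F(\rho)$ is at most $C$ times the left side of (3.4). Rearranging, we find $\beta<1$, depending only on $r$, such that
$$F(\rho)\le\beta F(\rho+\delta)+H+\lambda\delta^{1-r}.$$
Since $F(m)\le H+C\lambda m$, Lemma 3 yields $F(\lfloor m/2\rfloor)\le C(H+\lambda m^{1-r})$.

Now take $\rho=\delta=\lfloor m/4\rfloor$. By Lemma 1 and Theorem 1, $|w(i)|$ is at most $C$ times the average of $|\tilde h|$ over some interval of $W_{2\rho}$ containing $i$. If this interval lies in $W_\rho$, the average is at most $M_mh(i)$. Otherwise it has more than $\rho$ points, and (3.4) bounds the average by $C(H/m+\lambda m^{-r})$. Finally, $H/m\le3M_mh(i)$. □

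For the model (1.1), the term $\lambda m^{-r}$ cannot be improved. Suppose $r<i-m$ and $i+m\le N-r$. Let $z(j):=c\lambda((j-i)/m)^r$ for $i-m-r\le j\le i+m$, and $z(j):=0$ otherwise, with $c$ so small that $|z|\le\lambda$. On $W_m(i)$ the signal $D^Tz$ equals a constant $a$ with $|a|=c\,r!\,\lambda m^{-r}$. Thus $g:=D^Tz-a$ vanishes on $W_m(i)$, whereas $Tg=-a$ and $T0=0$.

## §4. High-order Difference Schemes for Images

We first show that Theorems 2 and 3 have no analogue for images. Consider any model
$$\min_u\Big\{\sum_k\lambda_k|\langle a_k,u\rangle|+\frac12\|u-f\|_2^2\Big\}\tag{4.1}$$
on $J_N^2$, with finitely many terms and weights $\lambda_k>0$.

**Theorem 5.** *Suppose that the functionals $a_k$ include all horizontal and vertical differences of some order $r\ge2$, as they do in (1.2) and in (1.1) with $r\ge2$. Then for $1\le p\le\infty$, the $\ell_p$ Lipschitz constant of the solution map of (4.1) lies between $cN^{|1-2/p|}$ and $N^{|1-2/p|}$.*

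*Proof.* The solution map is nonexpansive in $\ell_2$, which gives the upper bound.

For an image $v$, let $V$ be the common kernel of those $a_k$ that annihilate $v$, and let $P$ be the orthogonal projector onto $V$. Put
$$g:=v+\sum_k\lambda_k\operatorname{sgn}(\langle a_k,v\rangle)\,a_k,\qquad \operatorname{sgn}0:=0.$$
For small $h$, the solution with data $g+h$ is $v+Ph$. Indeed, the nonzero signs are unchanged, and $h-Ph$ is a combination with small coefficients of the $a_k$ that annihilate $v$. So the Lipschitz constant is at least the $\ell_p$ norm of $P$. A generic $v$ gives $P=I$, so we may assume that $N$ is large.

Let $n:=\lfloor N/3\rfloor$ and $L:=\lfloor\log_rN\rfloor$. Starting at $j_0:=(n+r,n)$, form a staircase $j_0,\dots,j_L$ by unit steps alternately upward and to the right, the first step being upward. Define $v$ as follows:

- $v=1$ on the rectangle $\{x\le n\}$ and at the pixels $(x,n)$ with $n<x\le n+r$;
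- $v(j_k)=r^k$ for $0\le k\le L$;
- $v=0$ elsewhere.

Let $u\in V$. Every horizontal or vertical $r$th difference that vanishes for $v$ also vanishes for $u$. Hence $u$ agrees with some $\pi_1\in\Pi$ on $\{x\le n\}$ and along row $n$ up to $j_0$. It agrees with some $\pi_2\in\Pi$ on $\{x>2n\}$. Continuing first along the rows $y<n$ and $y>2n$, and then along columns, we see that $u=\pi_2$ wherever $v=0$.

If $j_{k+1}=j_k+e$, then $v$ vanishes at $j_k-e,\dots,j_k-(r-1)e$. The $r$th difference of $v$ ending at $j_{k+1}$ in the direction $e$ is therefore $v(j_{k+1})-rv(j_k)=0$. It follows that
$$(u-\pi_2)(j_{k+1})=r\,(u-\pi_2)(j_k),$$
and consequently
$$u(j_L)=\pi_2(j_L)+r^L(\pi_1-\pi_2)(j_0).$$
By (1.4) and the remark after it, applied in each variable, $|\pi_1|$ and $|\pi_2|$ are at most $CN^{-2}\|u\|_1$ on $J_N^2$. Thus
$$|u(j_L)|\le CN^{-1}\|u\|_1,\qquad u\in V.\tag{4.2}$$

Now let $u$ be the projection onto $V$ of the unit impulse at $j_L$. Since $v\in V$, $v(j_L)\ge N/r$, and $\|v\|_2^2\le3N^2$, we have
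$$u(j_L)=\|u\|_2^2\ge v(j_L)^2/\|v\|_2^2\ge c.$$
By (4.2), $\|u\|_1\ge cN$. Hölder's inequality gives $\|u\|_p\ge cN^{2/p-1}$, which is the lower bound for $p\le2$. The case $p\ge2$ follows because $P$ is symmetric. □

Theorem 5 concerns small perturbations of a specially chosen image. Comparison with polynomial data, which is what an error estimate requires, is still possible.

**Theorem 6.** *Let $d\in\{1,2\}$ and $r\ge d$, and let $T$ be given by (1.1). Let $\pi\in\Pi$, $\|z\|_\infty\le\lambda/2$, and $1\le m\le N$. Then for every $f$ and every $i\in J_N^d$,*
$$|Tf(i)-\pi(i)|\le C(\varepsilon+\lambda m^{-r}),\qquad\text{where}\quad \varepsilon:=\max_{W_m(i)}|f-\pi-D^Tz|.$$

*Proof.* Since $T(\pi+D^Tz)=\pi$, the case $d=1$ follows from Theorem 4.

Let $d=2$. As $T(f-\pi)=Tf-\pi$, we may take $\pi=0$. Put $u:=Tf$ and $W_\rho:=W_\rho(i)$. Optimality gives $|u-f|\le C\lambda$, so
$$|u|\le\varepsilon+C\lambda\quad\text{on }W_m.\tag{4.3}$$
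This settles the case $\varepsilon>\lambda$. If $\lambda m^{-r}<\varepsilon\le\lambda$, replace $m$ by the largest integer $m'$ with $\varepsilon\le\lambda(m')^{-r}$, and note that $\lambda(m')^{-r}\le2^r\varepsilon$. It is thus enough to prove $|u(i)|\le C\lambda m^{-r}$ when $\varepsilon\le\lambda m^{-r}$. By (4.3), we may also assume $m\ge16r$.

*Step 1: a local energy bound.* Let
$$F(\rho):=\sum_{W_\rho}u^2+\lambda\|Du\|_{1,W_\rho},$$
where the last norm counts the stencils contained in $W_\rho$. Let $\delta\ge4r$ and $\rho+\delta\le m$. Let $\eta$ be a product of two cutoffs as in the proof of Theorem 4. In $\eta Du$, each difference is multiplied by the value of $\eta$ at the last point of its stencil. Put $\Gamma:=\|D(\eta u)-\eta Du\|_1$.

Testing the optimality condition with $(1-\eta)u$ gives
$$\langle u-f,\eta u\rangle\le\lambda\|D((1-\eta)u)\|_1-\lambda\|Du\|_1\le-\lambda\|\eta Du\|_1+\lambda\Gamma.$$
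Moreover,
$$\langle f,\eta u\rangle\le\varepsilon\|\eta u\|_1+\frac\lambda2\big(\|\eta Du\|_1+\Gamma\big).$$
Adding these inequalities, we obtain
$$F(\rho)\le2\varepsilon\|\eta u\|_1+3\lambda\Gamma.$$
Every stencil meeting the support of $\eta$ lies in $W_{\rho+\delta}$, whose rows and columns have at least $\delta$ points. Apply (3.3) to each of them and use the Cauchy–Schwarz inequality. The result is
$$F(\rho)\le C\gamma F(\rho+\delta)+Cm\big(\varepsilon+\lambda(\gamma\delta)^{-r}\big)F(\rho+\delta)^{1/2}.$$
For a small $\gamma$ depending only on $r$, this implies
$$F(\rho)\le\tfrac12F(\rho+\delta)+Cm^2(\varepsilon^2+\lambda^2\delta^{-2r}).$$
By (4.3), $F(m)\le Cm^2(\varepsilon^2+\lambda^2)$. Lemma 3 now gives
$$F(\lfloor m/2\rfloor)\le C\lambda^2m^{2-2r}.\tag{4.4}$$

*Step 2: from energy to a point value.* For a finitely supported $v$ on $\mathbb Z^2$, put
$$\Box v(x,y):=v(x,y+1)+v(x,y-1)-v(x+1,y)-v(x-1,y).$$
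The sum in the discrete d'Alembert formula
$$v(x,y)=\sum_{a,b\ge0}\Box v(x+a-b,\ y-1-a-b)$$
telescopes in $a$ and $b$. Hence
$$\|v\|_\infty\le\|\nabla_x^2v\|_1+\|\nabla_y^2v\|_1.\tag{4.5}$$

The sides of the rectangle $W:=W_{\lfloor m/2\rfloor}$ are comparable to $m$. Extend $u|_W$ to $\mathbb Z^2$ by repeated even reflection in the half-integer lines bounding $W$. Up to sign, the only new second differences are first differences at the ends of the rows and columns of $W$. On each row or column these are at most $\|\nabla^2u\|_1+Cm^{-1}\|\nabla u\|_1$.

Multiply the extension by a smooth cutoff of scale $m$ that equals one at $i$. By (4.5), the Leibniz formula, and (3.2),
$$|u(i)|\le C\sum_{k=0}^2m^{k-2}\big(\|\nabla_x^ku\|_{1,W}+\|\nabla_y^ku\|_{1,W}\big)\le C\big(m^{r-2}\|Du\|_{1,W}+m^{-2}\|u\|_{1,W}\big).$$
By (4.4), both terms on the right are at most $C\lambda m^{-r}$. □

The pure second-difference model in [10] has additional terms at the boundary. The proof applies to it as well whenever $W_m(i)$ avoids the two outermost rows and columns on each side, because the cutoff then leaves those terms unchanged.

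## §5. Pointwise Error Estimates for Noisy Data

Let $f=\theta+\xi$, where $\theta$ is an arbitrary signal or image and $\xi$ is noise. The local smoothness of $\theta$ is measured by
$$E_i(m):=\min_{\pi\in\Pi}\ \max_{W_m(i)}|\theta-\pi|.$$

For signals, Theorem 4 bounds the bias independently of the size of the noise. Suppose that $\xi$ is integrable and has the same distribution as $-\xi$. Since $T$ is odd, $T(\pi+\xi)=\pi+T\xi$ has mean $\pi$. Comparing $\theta+\xi$ with $\pi+\xi$, we obtain
$$|\mathbb E\,Tf(i)-\theta(i)|\le C\big(E_i(m)+\lambda m^{-r}\big),\qquad m\ge1.$$
The next theorem bounds the full error in both dimensions. Its case $d=r=1$ is of the same form as the bound in [3].

**Theorem 7.** *Let $d\in\{1,2\}$ and $r\ge d$, and let $T$ be given by (1.1). Suppose that the values of $\xi$ are independent with distribution $N(0,\sigma^2)$, and put $s:=\sigma\sqrt{\log N}$. With probability at least $1-1/N$, the inequality*
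$$|Tf(i)-\theta(i)|\le C\min_{1\le m\le N}\Big(E_i(m)+\frac\lambda{m^r}\Big)+Cs\Big(\frac s\lambda\Big)^{d/(2r-d)}\tag{5.1}$$
*holds simultaneously for all $\theta$, all $\lambda>0$, and all $i\in J_N^d$.*

*Proof.* Bisect $J_N$ repeatedly, as evenly as possible, and take products if $d=2$. This gives nested partitions of $J_N^d$ at levels $k=0,\dots,L$, where $L:=\lceil\log_2N\rceil$. The blocks of level $k$ have sides comparable to $b_k:=N2^{-k}$. Let $Q_k$ be the orthogonal projector onto the functions that agree with a member of $\Pi$ on each block of level $k$. Then $Q_L=I$.

By (1.4), the diagonal entries of $Q_k$ are at most $Cb_k^{-d}$. Thus each value of $Q_k\xi$ is Gaussian with variance at most $C\sigma^2b_k^{-d}$. A union bound shows that, with probability at least $1-1/N$,
$$\|Q_k\xi\|_\infty\le Csb_k^{-d/2},\qquad 0\le k\le L.\tag{5.2}$$
Assume (5.2) from now on.

Suppose that $e$ is orthogonal to $\Pi$ on a block of level $k$. We claim that $e=D^Tz$, where $z$ is supported on stencils in the block and $\|z\|_\infty\le Cb_k^r\|e\|_\infty$. For $d=1$, sum $(-1)^re$ from the left $r$ times. The last $r$ values vanish by orthogonality. For $d=2$, let $e'$ be obtained by projecting each row of $e$ onto the polynomials of degree less than $r$. By (1.4), $\|e'\|_\infty\le C\|e\|_\infty$. The one-dimensional construction applies to the rows of $e-e'$ and to the columns of $e'$. This proves the claim.

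Apply the claim to $Q_{l+1}\xi-Q_l\xi$ on each block of level $l$, and sum over $k\le l<L$. Since $r>d/2$, we obtain
$$\xi=Q_k\xi+D^Tz_k,\qquad \|z_k\|_\infty\le C_0sb_k^{r-d/2},\qquad z_L=0,$$
with $C_0$ depending only on $r$. Given $\lambda$, let $k$ be the first level with $C_0sb_k^{r-d/2}\le\lambda/2$, or let $k:=L$ if there is none. Theorem 6, with $z=z_k$ and a best polynomial $\pi$, gives
$$|Tf(i)-\theta(i)|\le C\big(E_i(m)+\lambda m^{-r}+sb_k^{-d/2}\big).$$
If $k=0$, then $sb_k^{-d/2}\le C\lambda N^{-r}\le C\lambda m^{-r}$. If $k>0$, level $k-1$ fails the test. Hence $b_k^{r-d/2}\ge c\lambda/s$, and $sb_k^{-d/2}\le Cs(s/\lambda)^{d/(2r-d)}$. □

For a given $m$, the bound (5.1) does not involve $\theta$ outside $W_m(i)$. A smooth region is therefore restored with the stated accuracy whatever edges or textures lie beyond it.

Suppose now that $E_i(m)\le B(m/N)^\alpha$ for all $i$ and $m$, where $0<\alpha\le r$. This holds for samples of a function of Hölder smoothness $\alpha$ on $[0,1]^d$. Assume that $m_0:=(N^\alpha s/B)^{2/(2\alpha+d)}$ lies in $[1,N]$, as it does for fixed $B$ and $\sigma$ and large $N$. Take $m:=\lceil m_0\rceil$ and $\lambda:=sm^{r-d/2}$. Then, with probability at least $1-1/N$,
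$$\|Tf-\theta\|_\infty\le CB^{d/(2\alpha+d)}\Big(\frac{\sigma^2\log N}{N^d}\Big)^{\alpha/(2\alpha+d)}.$$
This is the minimax rate in the maximum norm found by Stone [18], including the power of the logarithm. It holds up to the boundary of the grid.

## §6. Conclusion

On a uniform one-dimensional grid, the maximum-norm stability of total variation denoising extends, up to a constant, to convex penalties on the differences of any single order. For $\ell_1$ models on images it is lost as soon as the horizontal and vertical differences of a higher order are included. The pure model of order $r\ge2$ still satisfies a local maximum principle relative to polynomials, and this suffices for optimal uniform error rates.

Several questions remain. Our constants are not explicit, since in one dimension they contain Shadrin's constant. Among one-dimensional models that mix orders, we have treated only the combination of first and second differences. For images, we have not proved an analogue of Theorem 7 for the combined model (1.2). Such an estimate would help in choosing $\mu$ and $\nu$, and in letting them depend on the location as proposed in [10].
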